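# Coefficient strengthening and constraint replacement: A short proof of the Andersen–Pochet theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen and Pochet proved that no coefficient or right hand side of a feasible mixed integer program can be strengthened relative to a polyhedral relaxation if and only if the reformulation cone of every inequality constraint is trivial. We derive this theorem from one identity and one chain of inequalities. The proof needs no lemmas and no case analysis, and it applies to every relaxation contained in the LP relaxation, polyhedral or not. We also prove, without linear programming duality, that no constraint of such a formulation is strictly dominated by an inequality valid for the relaxation. For this second statement we assume that the equality constraints are rational, or that they do not by themselves define the LP relaxation. An example shows that this assumption cannot be omitted.

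**Keywords:** Mixed integer programming, Coefficient strengthening, Dominating inequality

## 1 Introduction

A mixed integer program has many formulations, and the effort needed to solve it depends on which one is chosen. One way to tighten a formulation without enlarging it is to change a single coefficient. A seemingly more powerful way is to exchange a whole constraint for a stronger one. Andersen and Pochet [1, 2] showed that, in essence, the second operation is available only when the first one is. The purpose of this paper is to simplify their proof.

Changing coefficients is a classical technique. Bradley, Hammer and Wolsey [3] studied it for one inequality in 0-1 variables, and Savelsbergh [7] describes its use in preprocessing. More recently, Chen, Günlük and Lodi [4] applied it to Dantzig–Wolfe cuts, together with the related tilting operation (see Chvátal, Cook and Espinoza [5]). Inequalities in non-negative variables whose coefficients cannot be lowered are called minimal, and Kılınç-Karzan [6] discusses this notion and extends it to cones.

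The main result of [1], its Theorem 1, concerns a cone of multipliers that describes the possible replacements of a constraint. The proof divides this cone according to whether the multiplier $w_0$ of the replaced constraint is zero or positive. Each part is treated by a lemma with three cases (Lemmas 2 and 3), the first of which also calls on the easy direction of Lemma 1(ii). The converse is a further lemma with two cases (Lemma 6). We know of no other proof. Our numbering and comparisons refer to the discussion paper [1], as we have not seen the text of the journal version [2].

Two observations remove all eight cases. First, the right hand side is the coefficient on a surplus variable that is constantly equal to one, so it needs no separate treatment. This is the usual homogenization device. Second, one does not have to divide by $w_0$. Any positive improvement suffices, so one may divide by $1+w_0$, which never vanishes. Two elementary steps are retained from [1]: non-negative terms are dropped from a sum, as in the proof of Lemma 3, and a strengthened constraint is exhibited as a member of the cone, as in Lemma 6. Both steps are carried out in full below, and no result of [1] is assumed.

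We consider the mixed integer linear program (MILP)

$$
\min\{c^Tx:\ a_{i.}^Tx=b_i\ (i\in M^{=}),\quad a_{i.}^Tx\ge b_i\ (i\in M^{\ge}),\quad x_j\in\mathbb Z\ (j\in N_I)\},
$$

with real data, $x\in\mathbb R^n$, $N_I\subseteq\{1,\dots,n\}$ and a finite set of constraints $M:=M^{=}\cup M^{\ge}$. The surplus of constraint $i\in M$ is the affine function $s_i(x):=a_{i.}^Tx-b_i$. Let

$$
A:=\{x\in\mathbb R^n: s_i(x)=0,\ i\in M^{=}\},\qquad P:=\{x\in A: s_i(x)\ge0,\ i\in M^{\ge}\}.
$$

Thus $P$ is the feasible set of the LP relaxation. The feasible set of MILP is denoted $P_I$ and is assumed to be non-empty. A *relaxation* is any set $R$ with $P_I\subseteq R\subseteq P$. In [1], $R$ is also required to be a polyhedron, which we do not need.

Section 2 gives the definitions and states the results, and Section 3 contains some final comments. The proofs are in the appendix.

## 2 Theoretical foundation

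Sections 2.1 and 2.2 recall the two notions from [1] that are to be compared, and express them in a common notation. Section 2.3 relates them.

### 2.1 Coefficient strengthening relative to an arbitrary relaxation

Let $k,l\in M^{\ge}$ be distinct. The best right hand side of constraint $k$, and the largest multiple of $s_l$ that can be subtracted from its left hand side, are

$$
b_k^*(R):=\sup\{\beta: a_{k.}^Tx\ge\beta\text{ on }R\},\qquad
w_{k,l}^*(R):=\sup\{w: s_k-ws_l\ge0\text{ on }R\}.
$$

Since $R\subseteq P$, we have $b_k^*(R)\ge b_k$ and $w_{k,l}^*(R)\ge0$. As in [1], an infinite value counts as an improvement.

**Definition 1** *The formulation is optimal relative to $R$ and sequential strengthening if $b_k^*(R)=b_k$ for all $k\in M^{\ge}$, and $w_{k,l}^*(R)=0$ for all distinct $k,l\in M^{\ge}$.*

To merge the two conditions, introduce a new index $r$ for the right hand side, and put

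$$
s_r(x):=1,\qquad L_k:=(M^{\ge}\setminus\{k\})\cup\{r\}.
$$

We say that constraint $k$ *can be strengthened* if there are $l\in L_k$ and $\varepsilon>0$ such that

$$
\varepsilon s_l\le s_k\quad\text{on }R. \tag{1}
$$

For $l=r$, such an $\varepsilon$ exists exactly when $b_k^*(R)>b_k$. For $l\ne r$, it exists exactly when $w_{k,l}^*(R)>0$. Definition 1 therefore says that no inequality constraint can be strengthened.

### 2.2 Constraint replacement relative to an arbitrary relaxation

Replacing constraint $k\in M^{\ge}$ by an inequality $\alpha^Tx\ge\beta$ turns $P$ into

$$
P':=\{x\in A:\ \alpha^Tx\ge\beta,\ \ s_l(x)\ge0\text{ for }l\in L_k\}.
$$

The inequality *dominates* constraint $k$ if $P'\subseteq P$, and it *strictly dominates* constraint $k$ if $P'\subsetneq P$.

**Definition 2** *The reformulation cone $\mathrm{RC}_k(R)$ consists of all $(\alpha,\beta,w_0,\{w_i\}_{i\in M\setminus\{k\}})$ such that $\alpha^Tx\ge\beta$ is valid for $R$ and*

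$$
\alpha=w_0a_{k.}-\sum_{i\in M\setminus\{k\}}w_ia_{i.}, \tag{2}
$$

$$
\beta\ge w_0b_k-\sum_{i\in M\setminus\{k\}}w_ib_i, \tag{3}
$$

$$
w_0\ge0,\qquad w_i\ge0\quad(i\in M^{\ge}\setminus\{k\}). \tag{4}
$$

*The trivial reformulation cone $\mathrm{TRC}_k(R)$ consists of the members of $\mathrm{RC}_k(R)$ for which (3) is an equality and $w_i=0$ for all $i\in M^{\ge}\setminus\{k\}$.*

For a member of $\mathrm{RC}_k(R)$, we denote the slack in (3) by

$$
w_r:=\beta-w_0b_k+\sum_{i\in M\setminus\{k\}}w_ib_i. \tag{5}
$$

Then $w_l\ge0$ for every $l\in L_k$, and the member lies outside $\mathrm{TRC}_k(R)$ exactly when $w_l>0$ for some $l\in L_k$.

### 2.3 The equivalence between strengthening and replacement

The last assertion of the following theorem, for polyhedral $R$, is Theorem 1 of [1].

**Theorem 1** *Let $R$ be any set with $P_I\subseteq R\subseteq P$. A constraint $k\in M^{\ge}$ can be strengthened if and only if $\mathrm{RC}_k(R)\ne\mathrm{TRC}_k(R)$. Hence the formulation is optimal relative to $R$ and sequential strengthening if and only if $\mathrm{RC}_k(R)=\mathrm{TRC}_k(R)$ for every $k\in M^{\ge}$.*

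Andersen and Pochet pass from this theorem to a statement about dominating inequalities, their Corollary 1, by linear programming duality. We obtain that statement directly from (1).

**Proposition 1** *Let $\emptyset\ne P_I\subseteq R\subseteq P$, and suppose that $P\ne A$ or that the vectors $a_{i.}$, $i\in M^{=}$, are rational. If the formulation is optimal relative to $R$ and sequential strengthening, then no inequality valid for $R$ strictly dominates a constraint $k\in M^{\ge}$.*

Corollary 1 of [1] is printed without our hypothesis on the equality constraints. Its proof, however, uses Lemma 1 of [1], which assumes that constraint $k$ is not redundant, and this implies $P\ne A$. Proposition 1 thus covers every case proved there, as well as every feasible instance with rational data.

Without the hypothesis, the statement is false. Take two integer variables and the two constraints

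$$
x_1-\sqrt2\,x_2=0,\qquad x_1-\sqrt2\,x_2\ge0,
$$

and let $R=P_I=\{0\}$. The only inequality is tight on $R$, so the formulation is optimal in the sense of Definition 1. Yet $x_1\ge0$ is valid for $R$ and strictly dominates that inequality, because it turns the line $P$ into a half-line. Theorem 1 is not affected by this example.

## 3 Concluding Remarks

The only property of $R$ used in the proof of Theorem 1 is $R\subseteq P$. The theorem therefore applies to semidefinite or non-convex relaxations inside $P$, and to $P_I$ itself when its convex hull is not a polyhedron. The proof is also explicit: any member of the reformulation cone with $w_l>0$, $l\in L_k$, shows that the coefficient on $s_l$ can be improved by at least $w_l/(1+w_0)$.

## Appendix. Proofs

PROOF OF THEOREM 1. Take a member of $\mathrm{RC}_k(R)\setminus\mathrm{TRC}_k(R)$, and choose $l\in L_k$ with $w_l>0$. On $R$ the surpluses of the equality constraints vanish, so (2), (5) and validity give

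$$
w_0s_k(x)-\sum_{i\in L_k}w_is_i(x)=\alpha^Tx-\beta\ge0\qquad(x\in R).
$$

Since $s_k$ and all terms of the sum are non-negative on $R$,

$$
w_ls_l\ \le\ \sum_{i\in L_k}w_is_i\ \le\ w_0s_k\ \le\ (1+w_0)s_k\qquad\text{on }R.
$$

This is (1) with $\varepsilon=w_l/(1+w_0)>0$.

Conversely, suppose (1) holds, and write the valid inequality $s_k-\varepsilon s_l\ge0$ as $\alpha^Tx\ge\beta$. Then (2)–(5) hold with $w_0=1$, $w_l=\varepsilon$ and all other $w_i$ equal to zero. This is a member of $\mathrm{RC}_k(R)\setminus\mathrm{TRC}_k(R)$. □

PROOF OF PROPOSITION 1. Suppose that $h(x):=\alpha^Tx-\beta$ is non-negative on $R$ and that $P'\subsetneq P$. Choose $y\in P\setminus P'$, so that $s_k(y)\ge0>h(y)$.

Assume first that $P\ne A$. Then $s_k$ is not identically zero on $A$. Otherwise $P\neq A$ would force a second constraint $j\in M^{\ge}$, and $s_k=0\le s_j$ on $R$ would show that $j$ can be strengthened. After moving $y$ slightly within the affine space $A$, we may therefore assume

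$$
y\in A,\qquad s_k(y)>0>h(y).
$$

We construct a point of $P'\setminus P$. Fix $C>\max_{l\in L_k}s_l(y)$ and put $\varepsilon:=s_k(y)/(C|L_k|)$. Note that $C>s_r(y)=1$ and $\varepsilon>0$. Since (1) fails, for every $l\in L_k$ there is $x^l\in R$ with

$$
0\le s_k(x^l)<\varepsilon s_l(x^l).
$$

Let $\lambda_l:=C/s_l(x^l)>0$ and $\sigma:=\sum_{l\in L_k}\lambda_l-1$. As $\lambda_r=C>1$, we have $\sigma>0$. The point

$$
z:=\frac1\sigma\Big(\sum_{l\in L_k}\lambda_lx^l-y\Big)
$$

is an affine combination of points of $A$. Hence $z\in A$, and $\sigma f(z)=\sum_{l\in L_k}\lambda_lf(x^l)-f(y)$ for every affine function $f$. Since $h$ and all surpluses are non-negative on $R$, we obtain

$$
\begin{aligned}
\sigma h(z)&\ge-h(y)>0,\\
\sigma s_l(z)&\ge C-s_l(y)>0\qquad(l\in L_k),\\
\sigma s_k(z)&<|L_k|\,\varepsilon C-s_k(y)=0.
\end{aligned}
$$

Thus $z\in P'\setminus P$, a contradiction.

It remains to consider $P=A$ with rational vectors $a_{i.}$, $i\in M^{=}$. Let $\bar x\in P_I$. The linear space $A-\bar x$ has a basis of integer vectors. For each basis vector $d$ and every $t\in\mathbb Z$ we have $\bar x+td\in P_I\subseteq R$, so validity forces $\alpha^Td=0$. Hence $h$ is constant on $A$, which contradicts $h(y)<0\le h(\bar x)$. □
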